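\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper, total={6in, 9.1in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\zout}{z^{\mathrm{out}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}

\title[A moving anchor method with leading constant four]
{A moving anchor method with leading constant four for smooth structured minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
After $N$ gradient evaluations on an $R$-smooth, $\rho$-comonotone minimax problem with $-\frac1{2R}<\rho\le0$, the fast extragradient method, with a fixed or a moving anchor, guarantees a squared gradient norm of $16R^2D^2/((1+2\rho R)^2N^2)$, where $D$ is the initial distance to a solution. We give a moving anchor method that guarantees $(4+o(1))R^2D^2/N^2$ for \emph{every} $\rho\le0$ when the Hessian is uniformly continuous. The $o(1)$ term is independent of the dimension and uniform over problems with a given modulus of continuity. Nonconvexity therefore costs nothing to leading order. The constant $4$ lies below the known barrier $27/4$ for methods that treat the two players alike. Without any assumption on the Hessian, the same method has rate $O(1/N^2)$ for every $\rho$. We also prove that $4$ is the optimal constant among deterministic methods that tolerate, as ours does, vanishingly small monotone perturbations of the saddle operator.
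\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the number of gradient evaluations needed to solve
\begin{equation}\label{problem}
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}L(x,y)
\end{equation}
when $\nabla L$ is $R$-Lipschitz. We judge a point $z=(x,y)$ by $\|\nabla L(z)\|^2$, which makes sense whether or not $L$ is convex-concave. Let $z^0$ be the initial point and $z^*$ a stationary point. The guarantees of interest have the form
\begin{equation}\label{form}
\|\nabla L(\zout)\|^2\le C\,\frac{R^2\|z^0-z^*\|^2}{N^2},
\end{equation}
where $N$ counts \emph{all} gradient evaluations.

Yoon and Ryu \cite{YR} obtained \eqref{form} for convex-concave problems with the extra anchored gradient method (EAG), and showed that $C$ is asymptotically at least $1$. The fast extragradient method (FEG) of Lee and Kim \cite{LK} has $C=16/(1+2\rho R)^2$ on $\rho$-comonotone problems with $\rho>-\frac1{2R}$. For $\rho<0$ this class contains nonconvex-nonconcave functions. Alcala, Chow and Sunkula \cite{ACS} let the anchors of EAG and FEG move and proved that the order $1/N^2$ survives. In their experiments a moving anchor often gains a constant factor, but the constant they prove is no smaller than that of FEG.

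\subsection{Motivations and Contributions}
We ask how far a moving anchor method can provably lower $C$, and whether $C$ must deteriorate as $\rho$ decreases. There is an obstacle. The methods above see \eqref{problem} only through the saddle operator $G=(\nabla_xL,-\nabla_yL)$, and they move in the span of its values. Shugart and Altschuler \cite{SA} showed that such methods have $C\ge27/4-o(1)$ already on convex-concave quadratics. They also showed that, on quadratics, treating $x$ and $y$ differently does better. Our contributions are the following.

\begin{enumerate}
\item We construct a moving anchor method that satisfies \eqref{form} with $C=4+o(1)$, for every $\rho\le0$, on problems with a uniformly continuous Hessian (Theorem~\ref{thm:main}). To our knowledge, this is the first guarantee below $27/4$ beyond quadratics. It also appears to be the first, beyond quadratics, whose leading constant does not depend on $\rho$.
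\item The method does not need the Hessian assumption in order to converge. It has rate $O(1/N^2)$ on every $R$-smooth, $\rho$-comonotone problem with a stationary point, with a constant depending on $\rho R$ (Theorem~\ref{thm:count}). This includes all problems covered by the two convergence theorems of \cite{ACS}.
\item The constant $4+o(1)$ persists for monotone operators that are only close to saddle operators. We prove a matching lower bound in that setting (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}).
\end{enumerate}

The results have three limitations. The constant $4$ is proved under a continuity assumption that \cite{ACS,LK} do not make. The horizon is fixed in advance and the lower-order terms are very large, so the result is about oracle complexity and not about practical speed. Finally, our hard instance is a small perturbation of a saddle operator. For exact saddle operators we do not close the gap between $4$ and the lower bound of \cite{YR}.

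\section{Prior Work \& Preliminaries}

\subsection{Fixed and moving anchors}
Anchoring goes back to Halpern \cite{Hal}. After \cite{ACS}, moving anchors were studied by Yuan and Zhang \cite{YZ}, Tran-Dinh and Nguyen-Trung \cite{TN}, and Sun, Zhang and Zhao \cite{SZZ}. These works obtain $o(1/N^2)$ for each fixed problem. Such statements are not uniform over a problem class, so they do not lower the constant in \eqref{form}. Anchors that drift toward the iterates also underlie recursive regularization \cite{CL}.

Our anchor update and Lyapunov functional are discretizations of those of the dual-anchor differential equation of Yoon, Kim, Suh and Ryu \cite{YKSR}. Inexact proximal steps have been combined with dual anchors in \cite{YL} and with fixed anchors in \cite{AKW,JY}. The relative error test that we use is in the style of Solodov and Svaiter \cite{SS}.

\subsection{Extragradient methods and their constants}
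EAG and FEG are built on the extragradient step \cite{Kor} and use two evaluations per iteration. See \cite{COZ} for constrained versions and \cite{Soh} for a recent single-call version. The dual FEG method of \cite{YKSR} has the same constant as FEG. Alacaoglu, Kim and Wright \cite{AKW} widened the range of $\rho$ to $\rho>-1/R$, with an extra logarithmic factor and a constant that blows up at the endpoint. The order of the complexity under separate block smoothness constants is the subject of \cite{NC}. We use the single constant $R$.

The closest work on leading constants is \cite{SA}. On a quadratic one can apply a Chebyshev polynomial of degree about $N$ in the symmetric Hessian, as in \cite{YR,SA}. This relies on the Hessian being the same throughout the run. In our setting it may change by order $R$ between $z^0$ and $z^*$, so we use symmetry only locally. The new ingredient is a recurrence that follows the proximal point method for total step length $\tau/R$ with only $(1+o(1))\tau$ evaluations. It is inspired by Chebyshev propagation for Hermitian matrices \cite{TK}, which does not apply directly because the Jacobian of $G$ is not normal.

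\subsection{Preliminaries}
Let $J=\diag(I_n,-I_m)$, so that the saddle operator is $G=J\nabla L$ and $\|G\|=\|\nabla L\|$. For scalars $s,t$ we write $\diag(s,t)$ for $\diag(sI_n,tI_m)$. An operator $G$ on $\mathbb R^n\times\mathbb R^m$ is \emph{$\rho$-comonotone} if
\[
\langle G(z)-G(z'),z-z'\rangle\ge\rho\|G(z)-G(z')\|^2\qquad\text{for all }z,z'.
\]
The case $\rho=0$ is monotonicity, which holds when $L$ is convex-concave. We always take $\rho\le0$.

\begin{definition}
The operator $G$ is \emph{admissible} if it is $R$-Lipschitz and $\rho$-comonotone, has a zero $z^*$, and is either a saddle operator or monotone.

It is \emph{$(\eta,r)$-flat} if for every $z$ there is a symmetric matrix $H$ with $\|H\|\le R$ such that $A=JH$ is $\rho$-comonotone and
\begin{equation}\label{flat}
\|G(z+d)-G(z)-Ad\|\le\eta R\|d\|\qquad\text{whenever }\|d\|\le r.
\end{equation}
\end{definition}

We say that $\nabla^2L$ has \emph{modulus} $\omega$ if $\|\nabla^2L(z)-\nabla^2L(z')\|\le\omega(\|z-z'\|)$ for all $z,z'$, where $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0$. In that case an admissible $G=J\nabla L$ is $(\omega(r)/R,r)$-flat for every $r>0$. Indeed, take $H=\nabla^2L(z)$. The Lipschitz bound and comonotonicity pass to $JH$ through difference quotients, and \eqref{flat} follows by integrating along the segment.

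Dividing $G$ by $R$, we describe and analyze the method with
\[
R=1,\qquad \kappa:=-\rho R\ge0.
\]
Theorems are stated for general $R$. Put $\hat z=z+\kappa G(z)$. As in \cite{BMW}, comonotonicity can then be written as
\begin{equation}\label{hat}
\langle G(z)-G(z'),\hat z-\hat z'\rangle\ge0.
\end{equation}
Expanding the square also gives
\begin{equation}\label{expansive}
\|z-z'+t(G(z)-G(z'))\|\ge\|z-z'\|\qquad\text{for }t\ge2\kappa.
\end{equation}

The method has an integer parameter $p\ge\max\{p_0,\kappa\}$, where $p_0$ is a sufficiently large absolute constant. Numerical inequalities that hold for all large $p$ are used without comment, and we make no attempt to optimize exponents. We set
\begin{equation}\label{params}
h=p^{13},\qquad\tau=ph=p^{14},\qquad\delta=p^{-1/3},\qquad\beta=p^{-10},\qquad M=\lceil(1+5\delta)\tau\rceil.
\end{equation}

\section{Original Algorithm, FEG with moving anchor}

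For comparison we recall the method of \cite{ACS}. Starting from $\bar z^0=z^0$, it iterates
\begin{align*}
z^{k+1/2}&=z^k+\tfrac1{k+1}(\bar z^k-z^k)-\tfrac k{k+1}\bigl(\tfrac1R+2\rho\bigr)G(z^k),\\
z^{k+1}&=z^k+\tfrac1{k+1}(\bar z^k-z^k)-\tfrac1RG(z^{k+1/2})-\tfrac{2\rho k}{k+1}G(z^k),\\
\bar z^{k+1}&=\bar z^k+\gamma_{k+1}G(z^{k+1}).
\end{align*}
The steps $\gamma_k$ are determined by a decreasing positive sequence $c_k$ with limit $c_\infty$.

\begin{theorem}[Moving anchor FEG rate \cite{ACS}]\label{thm:old}
Let $G$ be $R$-Lipschitz and $\rho$-comonotone with $\rho>-\frac1{2R}$, let $G(z^*)=0$, and suppose $c_\infty\ge(\frac1R+2\rho)^{-1}$. Then
\[
\|G(z^k)\|^2\le\frac{4c_0\|z^0-z^*\|^2}{(\frac1R+2\rho)k^2}\qquad(k\ge1).
\]
\end{theorem}

Since $N=2k$ and $c_0\ge c_\infty$, this is \eqref{form} with a constant of at least $16/(1+2\rho R)^2$. We do not use Theorem~\ref{thm:old} below.

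\section{Proximal sweeps with moving anchor}\label{sec:outer}

We replace the extragradient step by a block of $p$ approximate proximal steps, each of length $h$, for a shifted operator $G+b$.

\begin{definition}
Let $a,b\in\mathbb R^{n+m}$. For points $w_1,\dots,w_p$ put
\[
v_j=G(w_j)+b,\qquad e_j=w_j-a+h\sum_{i\le j}v_i,\qquad Q=\sum_{j=1}^p\|v_j\|^2 .
\]
The points form a \emph{sweep from $(a,b)$} if
\begin{equation}\label{test}
\sum_{j=1}^p\|e_j\|^2\le\frac{h^2}{64}\,Q.
\end{equation}
\end{definition}

Condition \eqref{test} can be checked with $p$ evaluations. Fix an integer $K\ge1$ and let
\[
T=(K+16p)\tau,\qquad S_k=T-k\tau,\qquad\theta_k=\frac\tau{S_k}\le\frac1{16p}\qquad(0\le k\le K).
\]
Start from $\bar z^0=z^0$ and write
\[
b^k=\frac{z^k-\bar z^k}{S_k},\qquad a^k=z^k+\kappa b^k.
\]
For $k=0,\dots,K-1$, compute a sweep from $(a^k,b^k)$ and denote its value of $Q$ by $Q_k$. With the averages $v^k=\frac1p\sum_jv_j$ and $w^k=\frac1p\sum_j\hat w_j$, update
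\begin{align}
z^{k+1}&=(1-\theta_k)(z^k-\tau v^k)+\theta_kw^k,\label{upd1}\\
\bar z^{k+1}&=(1-\theta_k)\bar z^k+\theta_kw^k.\label{upd2}
\end{align}
Finally, output a point $\zout$ such that
\begin{equation}\label{final}
\bigl\|\zout-a^K+S_K(G(\zout)+b^K)\bigr\|\le\frac{S_K}8\,\|G(\zout)+b^K\|.
\end{equation}

We first analyze this scheme without regard to how the sweeps and the output are found.

\begin{lemma}[Lyapunov functional]\label{lem:lyap}
Let $G$ be admissible. Fix any point $z$ and put $g=G(z)$. The functional
\[
V_k=\frac2{S_k}\langle g+b^k,z^k-\hat z\rangle-\|g+b^k\|^2
\]
satisfies $V_{k+1}\le V_k-\dfrac{h^2Q_k}{4T^2}$ for $0\le k<K$.
\end{lemma}

\begin{proof}
Abbreviate $\theta=\theta_k$, $v=v^k$, $w=w^k$, $Q=Q_k$ and $f=g+b^k$. By the definitions of $a^k$ and $e_j$,
\[
\hat w_j-z^k=-h\sum_{i\le j}v_i+(e_j+\kappa v_j).
\]
By \eqref{test} and $\kappa\le h/8$, we have $\sum_j\|e_j+\kappa v_j\|^2\le h^2Q/16$. Moreover $\sum_j\langle v_j,\sum_{i\le j}v_i\rangle=\frac12p^2\|v\|^2+\frac12Q$. The Cauchy--Schwarz inequality therefore gives
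\begin{equation}\label{sweepineq}
\frac1p\sum_j\langle v_j,\hat w_j-z^k\rangle\le-\frac\tau2\|v\|^2-\frac{hQ}{4p},\qquad
\|w-z^k\|\le2h\sqrt{pQ},\qquad\|v\|\le\sqrt{Q/p}.
\end{equation}
By \eqref{hat}, $\langle v_j-f,\hat w_j-\hat z\rangle\ge0$ for each $j$. Averaging over $j$ and using \eqref{sweepineq}, we get
\begin{equation}\label{Iineq}
\mathcal I:=\langle v,z^k-\hat z\rangle-\langle f,w-\hat z\rangle\ge\frac\tau2\|v\|^2+\frac{hQ}{4p}.
\end{equation}

Since $S_{k+1}=(1-\theta)S_k$, subtracting \eqref{upd2} from \eqref{upd1} gives $b^{k+1}=b^k-\theta v$. Put $\mu=2\theta/S_{k+1}$, so that $2\theta/S_k=(1-\theta)\mu$. Then
\begin{align*}
V_{k+1}&=\frac2{S_k}\langle f-\theta v,z^k-\hat z-\tau v\rangle+\mu\langle f-\theta v,w-\hat z\rangle-\|f-\theta v\|^2\\
&=V_k-\mu\mathcal I-\mu\theta\langle v,w-z^k\rangle+\theta^2\|v\|^2.
\end{align*}
We have $\mu\tau/2\ge\theta^2$. By \eqref{sweepineq}, $\theta|\langle v,w-z^k\rangle|\le2\theta hQ\le hQ/(8p)$. Hence \eqref{Iineq} yields $V_{k+1}\le V_k-\mu hQ/(8p)$. It remains to note that $\mu=2\tau/(S_kS_{k+1})\ge2ph/T^2$.
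\end{proof}

\begin{theorem}\label{thm:outer}
For admissible $G$, the scheme \eqref{upd1}--\eqref{final} satisfies
\begin{equation}\label{rate}
\|G(\zout)\|^2\le\frac{4R^2\|z^0-z^*\|^2}{T^2}.
\end{equation}
Moreover, in the normalization $R=1$,
\begin{equation}\label{summable}
\sum_{k<K}\|G(a^k)+b^k\|^2\le16\|z^0-z^*\|^2.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lyap} with $z=\zout$, and put $f=g+b^K$. We have $z^K-\hat z=a^K-z-\kappa f$. So \eqref{final} gives
\[
\langle f,z^K-\hat z\rangle\ge(\tfrac78S_K-\kappa)\|f\|^2\ge\tfrac12S_K\|f\|^2,
\]
that is, $V_K\ge0$. At the other end, $b^0=0$, and $\langle g,\hat z-z^*\rangle\ge0$ by \eqref{hat}. Therefore
\[
0\le\frac{h^2}{4T^2}\sum_{k<K}Q_k\le V_0\le\frac2T\|g\|\,\|z^0-z^*\|-\|g\|^2\le\frac{\|z^0-z^*\|^2}{T^2}.
\]
This proves \eqref{rate}, and also $h^2\sum_kQ_k\le4\|z^0-z^*\|^2$. For any sweep from $(a,b)$,
\[
\|G(a)+b\|\le\|v_1\|+\|w_1-a\|\le(1+h)\|v_1\|+\|e_1\|\le2h\sqrt Q,
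\]
and \eqref{summable} follows.
\end{proof}

\subsection{A safe sweep for every $\rho$}
The next lemma shows that sweeps and the output can always be computed at bounded cost. Its proof descends a difference of two Moreau envelopes. This is a relative of the D-gap function \cite{Peng} and of Hamiltonian gradient descent \cite{ALW}, and it needs no second derivatives.

\begin{lemma}\label{lem:safe}
Let $G$ be admissible and $t\ge\max\{1,2\kappa\}$. For any $a,b$, one can find with $O(t^2\log^2(2t))$ evaluations a point $z$ such that
\[
\|z-a+t(G(z)+b)\|\le\frac t8\|G(z)+b\|.
\]
The implied constant is absolute.
\end{lemma}

\begin{proof}
Let $F(z)=z-a+t(G(z)+b)$, which is $\Lambda$-Lipschitz with $\Lambda=1+t$. For any $z$,
\[
\|F(a)\|\le\|F(z)\|+\Lambda\|z-a\|\le2\Lambda\|F(z)\|+\Lambda t\|G(z)+b\|.
\]
So it suffices to achieve $\|F(z)\|\le\|F(a)\|/(10\Lambda)$. We give one procedure for each kind of admissible operator, both started at $a$. If the kind is unknown, run both and keep the point with the smaller $\|F\|$.

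If $G$ is monotone, then $F$ is $1$-strongly monotone and $z\mapsto z-\Lambda^{-2}F(z)$ is a contraction with ratio $(1-\Lambda^{-2})^{1/2}$. Its step lengths, and hence $\|F\|$, decay at that ratio. So $O(\Lambda^2\log\Lambda)$ steps suffice.

If $G=J\nabla L$, then $JF=\nabla f$ for $f(z)=\frac12\langle z-a,J(z-a)\rangle+tL(z)+t\langle Jb,z\rangle$. Let $\alpha=1/(3\Lambda)$ and
\[
\Phi(z)=\max_u\Bigl\{f(u)-\frac{\|u-z\|^2}{2\alpha}\Bigr\}-\min_u\Bigl\{f(u)+\frac{\|u-z\|^2}{2\alpha}\Bigr\}.
\]
The two inner problems are strongly concave and strongly convex, respectively. Their solutions $z_\pm$ are the fixed points of the $\frac13$-contractions $u\mapsto z\pm\alpha\nabla f(u)$, and they are $\frac32$-Lipschitz in $z$. Hence $\nabla\Phi(z)=\nabla f(z_+)-\nabla f(z_-)$ is $\frac1\alpha$-Lipschitz. The quadratic upper and lower bounds for $f$ at $z$ give
\begin{equation}\label{Phi}
\frac{\|F(z)\|^2}{4\Lambda}\le\Phi(z)\le\frac{\|F(z)\|^2}{2\Lambda}.
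\end{equation}
Since $\|z_\pm-z\|\le\frac32\alpha\|F(z)\|$, we have $\|\nabla f(z_\pm)-\nabla f(z)\|\le\frac12\|F(z)\|$. By \eqref{expansive},
\[
\|\nabla\Phi(z)\|\ge\|z_+-z_-\|=\alpha\|\nabla f(z_+)+\nabla f(z_-)\|\ge\alpha\|F(z)\|.
\]
Running each contraction from $z$ for $\lceil\log_3(6\Lambda)\rceil$ steps thus produces a vector $d$ with $\|d-\nabla\Phi(z)\|\le\frac\alpha2\|F(z)\|\le\frac12\|\nabla\Phi(z)\|$. Then
\[
\Phi(z-\alpha d)\le\Phi(z)-\frac\alpha2\|\nabla\Phi(z)\|^2+\frac\alpha2\|d-\nabla\Phi(z)\|^2
\le\Phi(z)-\frac38\alpha^3\|F(z)\|^2\le\Bigl(1-\frac{\alpha^2}4\Bigr)\Phi(z).
\]
By \eqref{Phi}, $O(\Lambda^2\log\Lambda)$ such steps suffice.
\end{proof}

The \emph{safe sweep} from $(a,b)$ computes $w_1,\dots,w_p$ in turn. To get $w_j$, it applies Lemma~\ref{lem:safe} with $t=h$ and with $a-h\sum_{i<j}v_i$ in place of $a$. Then $\|e_j\|\le\frac h8\|v_j\|$ for all $j$, so \eqref{test} holds. The cost is $O(p^{27}\log^2p)$, which is at most $p^{28}/16$. Likewise, Lemma~\ref{lem:safe} with $t=S_K=16p^{15}$ produces $\zout$ with at most $p^{31}$ evaluations.

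\section{Fast sweeps in convex-concave and nonconvex-nonconcave problems}\label{sec:fast}

By \eqref{rate}, the constant $4$ will follow if almost every sweep costs about $\tau$ evaluations. To achieve this we compute all $p$ proximal steps from one recurrence, in which the two players use different coefficients.

For $\lambda\in\mathbb C\setminus[-\beta,\beta]$ define
\[
q(\lambda)=\sqrt{\frac{\lambda+\beta}{\lambda-\beta}},\qquad
\Gamma(\lambda)=\diag\Bigl(\lambda q(\lambda),-\frac\lambda{q(\lambda)}\Bigr),
\]
with the principal square root. The radicand avoids $(-\infty,0]$. So $q$ is analytic, $\Re q>0$, $q(\infty)=1$ and $q(\bar\lambda)=\overline{q(\lambda)}$. For $\Im\lambda>0$, put $s=-\iu\lambda$ and $\psi=\iu q$. Since $\Im q^2=-2\beta\Im\lambda/|\lambda-\beta|^2<0$, we have
\begin{equation}\label{psi}
\Gamma=s\diag(\psi,\psi^{-1}),\qquad\Re s=\Im\lambda,\qquad\Re\psi>0,\qquad\psi^2=\frac{\beta+\lambda}{\beta-\lambda}.
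\end{equation}

The reason for this choice is the following. Let $A=JH$ with $H$ symmetric. For $|\lambda|\gg\beta$, the matrix $\Gamma+A$ is close to $J(\lambda+H)$, so its inverse has polynomial approximations as good as those of a symmetric resolvent. For $|\lambda|\ll\beta$ in the upper half-plane, it is close to $s+A$, whose inverse is a proximal step.

Let
\[
\lambda(\xi)=\frac{1+2\delta}2\Bigl(\xi+\frac1\xi\Bigr),
\]
which maps $0<|\xi|<1$ conformally onto $\mathbb C\setminus[-1-2\delta,1+2\delta]$. For $|\zeta|<1$, let $\xi(\zeta)$ be the solution of $\lambda(\xi)=\iu(1-\zeta)/h$ in the unit disk. Define $C_k$ and $\gamma_{jk}$ by
\[
\Gamma(\lambda(\xi))^{-1}=\sum_{k\ge1}C_k\xi^k,\qquad
\gamma_{jk}=\Re\,[\zeta^{j-1}]\,\frac{\xi(\zeta)^k}{1-\zeta}\quad(1\le j\le p),
\]
where $[\zeta^i]$ extracts a Taylor coefficient. Each $C_k$ has the form $\diag(c,c')$ with real $c,c'$. Also $|\gamma_{jk}|\le p$, because the Taylor coefficients of $\xi(\zeta)^k$ have modulus at most $1$. All these numbers depend on $p$ alone.

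The \emph{fast sweep} from $(a,b)$ sets $g=G(a)+b$ and computes
\begin{align}
u_k&=C_kg-\sum_{i=1}^{k-1}C_{k-i}\bigl(G(a+u_i)-G(a)\bigr),&&k=1,\dots,M,\label{fast1}\\
w_j&=a-\sum_{k=1}^M\gamma_{jk}u_k,&&j=1,\dots,p.\label{fast2}
\end{align}
Together with the check of \eqref{test}, this costs $M+p\le(1+6\delta)\tau$ evaluations.

\medskip\noindent\textbf{The method.} Run the scheme \eqref{upd1}--\eqref{final}. In each iteration compute the points \eqref{fast2}. Use them if they satisfy \eqref{test}, and use the safe sweep otherwise. Obtain $\zout$ from Lemma~\ref{lem:safe}. The inputs are $z^0$, $R$, $\rho$, $p$ and $K$.
\medskip

The first lemma is where symmetry and comonotonicity work together.

\begin{lemma}\label{lem:resolvent}
Let $A=JH$, where $H$ is real symmetric and $\|H\|\le1$, and let $A$ be $(-\kappa)$-comonotone. If $|\lambda|\ge1+\delta$ or $|\Im\lambda|\ge p^{-15}$, then $\Gamma(\lambda)+A$ is invertible and $\|(\Gamma(\lambda)+A)^{-1}\|\le p^{20}$.
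\end{lemma}

\begin{proof}
Let $d=(d_x,d_y)$ be a complex unit vector and $f=(\Gamma+A)d$. We must show that $\|f\|\ge p^{-20}$.

Suppose first that $|\lambda|\ge1+\delta$. Since $\Re q^{\pm1}>0$,
\[
|\lambda|\,|q^{\pm1}-1|\le|\lambda|\,|q^{\pm2}-1|\le\frac{2\beta|\lambda|}{|\lambda|-\beta}\le4\beta .
\]
Thus $J(\Gamma+A)$ is within $4\beta$ of $\lambda+H$, and $\|f\|\ge\delta-4\beta\ge p^{-20}$.

In the remaining case we may assume, by conjugation, that $\sigma:=\Im\lambda\ge p^{-15}$. We claim that
\begin{equation}\label{qbounds}
|q|^{\pm1}\le p^3,\qquad|\lambda|^2\Re\psi^{\pm1}\le7p^{-5/2}\sigma.
\end{equation}
The first bound follows from $|q|^{\pm2}\le1+2\beta/\sigma$. For the second, note that $\Re\psi^{\pm1}=|\Im q^{\pm1}|$. If $|\lambda|<2\beta$, then $|q|^{\pm2}\le3\beta/\sigma$, so
\[
|\lambda|^2|\Im q^{\pm1}|\le7\beta^{5/2}\sigma^{-3/2}\cdot\sigma\le7p^{-5/2}\sigma.
\]
If $|\lambda|\ge2\beta$, then $(\Re q^{\pm1})^2\ge\Re q^{\pm2}=(|\lambda|^2-\beta^2)/|\lambda\mp\beta|^2\ge\frac13$, so
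\[
|\lambda|^2|\Im q^{\pm1}|=|\lambda|^2\,\frac{|\Im q^{\pm2}|}{2\Re q^{\pm1}}
=\frac{|\lambda|^2\beta\sigma}{|\lambda\mp\beta|^2\Re q^{\pm1}}\le7\beta\sigma.
\]
This proves \eqref{qbounds}.

Write $\psi=|q|e^{\iu\vartheta}$, where $\cos\vartheta>0$, and introduce the unitary matrix
\[
E=\diag(e^{-\iu\vartheta},e^{\iu\vartheta})=\cos\vartheta\,I-\iu\sin\vartheta\,J.
\]
Let $W=|q|\,\|d_x\|^2+|q|^{-1}\|d_y\|^2$, so that $W\ge p^{-3}$. By \eqref{psi}, $\Re(d^*E\Gamma d)=\sigma W$. The number $d^*JAd=d^*Hd$ is real. Applying comonotonicity to the real and imaginary parts of $d$, we therefore get
\[
\Re(d^*EAd)=\cos\vartheta\,\Re(d^*Ad)\ge-\kappa\cos\vartheta\,\|Ad\|^2\ge-2\kappa\|f\|^2-2\kappa\cos\vartheta\,\|\Gamma d\|^2.
\]
By \eqref{qbounds},
\[
\cos\vartheta\,\|\Gamma d\|^2=|\lambda|^2\bigl(\Re\psi\cdot|q|\,\|d_x\|^2+\Re\psi^{-1}\cdot|q|^{-1}\|d_y\|^2\bigr)\le7p^{-5/2}\sigma W.
\]
Since $\|f\|\ge\Re(d^*Ef)$ and $\kappa\le p$, these estimates combine to give
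\[
\|f\|+2p\|f\|^2\ge(1-14p^{-3/2})\sigma W\ge\tfrac12p^{-18}.
\]
Hence $\|f\|\ge p^{-20}$.
\end{proof}

\begin{lemma}\label{lem:fast}
Let $G$ be $(p^{-90},r)$-flat and suppose that $\|G(a)+b\|\le p^{-37}r$. Then the points \eqref{fast2} satisfy \eqref{test}.
\end{lemma}

\begin{proof}
Let $A=JH$ be the matrix in \eqref{flat} at the point $a$. Put $\eta=p^{-90}$ and $g=G(a)+b$.

\emph{Step 1: a convergent expansion.} For $\xi=e^{-t+\iu\varphi}$ with $t>0$,
\begin{equation}\label{jouk}
\lambda(\xi)=(1+2\delta)(\cosh t\cos\varphi-\iu\sinh t\sin\varphi).
\end{equation}
Suppose that $t\ge1/\tau$ and $|\lambda(\xi)|<1+\delta$. Then $\sin^2\varphi\ge1-(\frac{1+\delta}{1+2\delta})^2\ge\delta$, so $|\Im\lambda(\xi)|\ge\sqrt\delta/\tau\ge p^{-15}$. Thus Lemma~\ref{lem:resolvent} applies whenever $0<|\xi|\le e^{-1/\tau}$. The function
\[
P(\xi)=\bigl(\Gamma(\lambda(\xi))+A\bigr)^{-1}=\sum_{k\ge1}P_k\xi^k
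\]
is therefore analytic on the closed disk $|\xi|\le e^{-1/\tau}$, with $P(0)=0$. The matrices $P_k$ are real. Cauchy's estimate and $M\le2\tau$ give
\begin{equation}\label{Pk}
\|P_k\|\le p^{20}e^{k/\tau}\quad(k\ge1),\qquad\|P_k\|\le p^{21}\quad(k\le M).
\end{equation}

Now let $|\zeta|\le e^{-\delta}$ and write $|\xi(\zeta)|=e^{-t}$. By \eqref{jouk},
\[
\sinh t\ge\frac{1-e^{-\delta}}{(1+2\delta)h}\ge\frac{\delta(1-\frac52\delta)}h.
\]
Since $1/\tau=\delta^3/h$, it follows that $t-1/\tau\ge t_0:=\delta(1-3\delta)/h$. Also $t_0M\ge\delta p(1+\delta)=\delta p+p^{1/3}$. So $P(\xi(\zeta))$ is analytic for $|\zeta|\le e^{-\delta}$, and there
\begin{equation}\label{tail}
\Bigl\|\sum_{k>M}P_k\xi(\zeta)^k\Bigr\|\le\frac{p^{20}e^{-t_0M}}{t_0}\le p^{34}e^{-\delta p-p^{1/3}}.
\end{equation}

\emph{Step 2: an ideal sweep for the linear model.} Put $Y(\zeta)=P(\xi(\zeta))g$. Define complex vectors $d_0=0$ and, for $1\le j\le p$,
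\[
d_j=-[\zeta^{j-1}]\frac{Y(\zeta)}{1-\zeta},\qquad
\Delta_j=d_j-d_{j-1}+h(g+Ad_j).
\]
Then $d_j-d_{j-1}=-[\zeta^{j-1}]Y$. Let $\nu=\max_{j\le p}\|d_j-d_{j-1}\|$.

At $\lambda=\iu(1-\zeta)/h$ we have $s=(1-\zeta)/h$ and $g-AY=\Gamma Y$. By \eqref{psi},
\[
\Delta_j=[\zeta^{j-1}]\Bigl(\frac{g-AY}s-Y\Bigr)=[\zeta^{j-1}]\bigl(\diag(\psi-1,\psi^{-1}-1)\,Y\bigr).
\]
On $|\zeta|<1$ the functions $\psi^{\pm1}$ are analytic with positive real part, and $|\lambda|\le2/h\le\beta/2$. Hence
\[
|\psi^{\pm1}-1|\le|\psi^{\pm2}-1|\le\frac{4|\lambda|}\beta\le8p^{-3}.
\]
The Taylor coefficients of $\psi^{\pm1}-1$ obey the same bound. Each $\Delta_j$ is a sum of at most $p$ products of such coefficients with the first $p$ coefficients of $Y$, so
\begin{equation}\label{Delta}
\|\Delta_j\|\le8p^{-2}\nu.
\end{equation}
Taking imaginary parts in the definition of $\Delta_j$ gives $(I+hA)\Im d_j=\Im d_{j-1}+\Im\Delta_j$. Apply \eqref{expansive} to the operator $A$ and use induction on $j$. This gives the first of the bounds
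\begin{equation}\label{imag}
\|\Im d_j\|\le8\nu/p,\qquad\|g\|\le2\nu.
\end{equation}
The second follows from $g=(\Gamma(\iu/h)+A)Y(0)$ and $\|\Gamma(\iu/h)\|\le2/h$.

\emph{Step 3: truncation.} Apply Cauchy's estimate on $|\zeta|=e^{-\delta}$ to the first $p$ Taylor coefficients of the tail in \eqref{tail}, and sum them. Since the vectors $P_kg$ are real, we obtain
\begin{equation}\label{trunc}
\Bigl\|\Re d_j+\sum_{k=1}^M\gamma_{jk}P_kg\Bigr\|\le p^{35}e^{-p^{1/3}}\|g\|\qquad(j\le p).
\end{equation}

\emph{Step 4: the nonlinear error.} Let $f_i=G(a+u_i)-G(a)-Au_i$. The recurrence \eqref{fast1} says that
\[
\sum_ku_k\xi^k=\Gamma^{-1}\Bigl(g-A\sum_ku_k\xi^k-\sum_kf_k\xi^k\Bigr)\pmod{\xi^{M+1}}.
\]
Since $P=(I+\Gamma^{-1}A)^{-1}\Gamma^{-1}$, this gives
\[
u_k=P_kg-\sum_{i=1}^{k-1}P_{k-i}f_i\qquad(k\le M).
\]
Suppose that $\|u_i\|\le2p^{21}\|g\|$ for all $i<k$. Then $\|u_i\|\le r$, so $\|f_i\|\le\eta\|u_i\|$. By \eqref{Pk},
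\[
\|u_k-P_kg\|\le M\cdot p^{21}\cdot2p^{21}\eta\|g\|\le4p^{56}\eta\|g\|.
\]
In particular $\|u_k\|\le2p^{21}\|g\|$, so both bounds hold for all $k\le M$ by induction. It follows that $\|w_j-a\|\le4p^{36}\|g\|\le r$. Using \eqref{trunc}, and then \eqref{flat} at $d=w_j-a$, we get
\begin{align}
\|w_j-a-\Re d_j\|&\le\bigl(8p^{71}\eta+p^{35}e^{-p^{1/3}}\bigr)\|g\|\le p^{-17}\|g\|,\label{werr}\\
\|v_j-g-A\Re d_j\|&\le\bigl(p^{-17}+4p^{36}\eta\bigr)\|g\|\le2p^{-17}\|g\|.\label{verr}
\end{align}

\emph{Step 5: the test.} Put $w_0=a$. By \eqref{Delta}, \eqref{imag}, \eqref{werr} and \eqref{verr},
\begin{equation}\label{onestep}
\|w_j-w_{j-1}+hv_j\|\le\|\Delta_j\|+(4p^{-17}+4hp^{-17})\nu\le9p^{-2}\nu.
\end{equation}
Summing gives $\|e_j\|\le9\nu/p$ for all $j$. For the index $j$ that attains $\nu$, \eqref{imag} and \eqref{werr} give $\|w_j-w_{j-1}\|\ge(1-17/p)\nu$. By \eqref{onestep}, $h\|v_j\|\ge\nu/2$ for this index. Therefore
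\[
\sum_j\|e_j\|^2\le\frac{81\nu^2}p\le\frac{324}p\,h^2Q\le\frac{h^2}{64}\,Q.\qedhere
\]
\end{proof}

We can now count evaluations.

\begin{theorem}[Nonasymptotic guarantee]\label{thm:count}
Let $G$ be admissible, $p\ge\max\{p_0,|\rho|R\}$, $K\ge1$ and $T=(K+16p)p^{14}$. The method returns a point with
\[
\|G(\zout)\|^2\le\frac{4R^2\|z^0-z^*\|^2}{T^2}
\]
and uses at most $p^{14}T+p^{31}$ evaluations of $G$. If $G$ is $(p^{-90},r)$-flat for some $r>0$, which the method need not know, then it uses at most
\begin{equation}\label{count}
(1+6p^{-1/3})\,T+p^{31}+p^{102}\,\frac{\|z^0-z^*\|^2}{r^2}
\end{equation}
evaluations.
\end{theorem}

\begin{proof}
Every iteration uses points satisfying \eqref{test}, so Theorem~\ref{thm:outer} applies. Each iteration costs at most $M+p+p^{28}/16\le p^{28}$ evaluations, we have $K\le T/p^{14}$, and the output costs at most $p^{31}$. This gives the first count.

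Now let $G$ be flat. The fast sweeps and their checks cost at most $K(1+6\delta)\tau\le(1+6\delta)T$ in total. By Lemma~\ref{lem:fast}, iteration $k$ calls the safe sweep only if $\|G(a^k)+b^k\|>p^{-37}r$. By \eqref{summable}, this happens at most $16p^{74}\|z^0-z^*\|^2/r^2$ times. Each call costs at most $p^{28}/16$, and \eqref{count} follows.
\end{proof}

With $p$ fixed, the first count gives the rate $O(1/N^2)$ for every $\rho$, under no assumption on second derivatives. The second count gives the main result.

\begin{theorem}[Leading constant four for every $\rho$]\label{thm:main}
Fix $R,D>0$, $\rho\le0$ and a modulus $\omega$. There are numbers $\varepsilon_N\to0$ and, for all large $N$, parameters $p$ and $K$, depending only on $N,R,D,\rho,\omega$, with the following property.

Let $L$ be an $R$-smooth function, in any dimension, whose Hessian has modulus $\omega$ and whose saddle operator is $\rho$-comonotone. Suppose that $L$ has a stationary point $z^*$ with $\|z^0-z^*\|\le D$. Then the method uses at most $N$ gradient evaluations, and
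\[
\|\nabla L(\zout)\|^2\le(4+\varepsilon_N)\,\frac{R^2\|z^0-z^*\|^2}{N^2}.
\]
If $\omega$ is linear, one may take $\varepsilon_N=O(N^{-1/849})$.
\end{theorem}

\begin{proof}
For each $p\ge\max\{p_0,|\rho|R\}$, choose $r_p>0$ with $\omega(r_p)\le p^{-90}R$. Then $G$ is $(p^{-90},r_p)$-flat. Take the largest $K$ for which \eqref{count}, with $r=r_p$ and with $D$ in place of $\|z^0-z^*\|$, is at most $N$. For fixed $p$ we have $N/T\to1+6p^{-1/3}$ as $N\to\infty$. Letting $p\to\infty$ slowly enough gives $N/T\to1$, and Theorem~\ref{thm:count} gives the claim.

If $\omega$ is linear, we can take $r_p$ proportional to $p^{-90}$, so the last two terms of \eqref{count} are $O(p^{282})$. With $p=\lfloor N^{1/283}\rfloor$ we get $N/T=1+O(p^{-1/3})$.
\end{proof}

\section{Optimality under small perturbations}

Theorem~\ref{thm:count} covers monotone operators that are merely close to saddle operators. We show that the constant $4$ cannot be improved for them, even if the perturbation has rank two and norm $O(RN^{-1/2})$. A \emph{deterministic method} may choose its queries and its output as arbitrary functions of the values of $G$ seen so far. In particular, it may treat $x$ and $y$ differently.

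The instance is a chain whose far end feeds back into its start, as in the lower bound of Park and Ryu \cite{PR} for nonexpansive maps. Here the chain is a bilinear game, and the feedback is spread over many coordinates so that its norm is small. The rotation argument is the standard one \cite{Nem}.

\begin{theorem}\label{thm:lower}
Let $N,\ell\ge1$ be integers, $R,D>0$, and $n,m\ge2N+2\ell+1$. For every deterministic method that starts from $z^0=0$ and makes $N$ evaluations, there is an affine, monotone, $R$-Lipschitz operator $G$ with the following properties. It is $(8/\ell,r)$-flat for every $r$, it has a zero $z^*$ with $\|z^*\|=D$, and
\[
\|G(\zout)\|\ge\frac{2RD}{(1+8/\ell)(N+2\ell)}.
\]
\end{theorem}

\begin{proof}
Let $n_0=N+2\ell$. On $\mathbb R^{n_0}$ define $(Bz)_i=\frac12(z_{i+1}-z_{i-1})$, with the convention $z_0=z_{n_0+1}=0$. Then $B$ is skew and $\|B\|\le1$. Moreover $J_0B$ is symmetric, where $J_0$ is the diagonal matrix with entries $1,-1,1,\dots$.

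Let $\phi_i=\min\{1,i/\ell,(n_0+1-i)/\ell\}$. Then $B\phi=u-v$, where $u_i=1/\ell$ for $i<\ell$, $u_\ell=1/(2\ell)$, $u_i=0$ for $i>\ell$, and $v_i=u_{n_0+1-i}$. Direct summation gives $\langle u,\phi\rangle=\langle v,\phi\rangle=\frac12$ and $\|u\|^2=\|v\|^2\le1/\ell$. Put
\[
\Pi=2uu^\top+2vv^\top+4uv^\top,\qquad G_0(z)=(B+\Pi)z-4u.
\]
Then $\|\Pi\|\le8/\ell$ and $\langle z,\Pi z\rangle=2\langle u+v,z\rangle^2\ge0$. Furthermore,
\[
(B+\Pi)\phi=4u,\qquad(B+\Pi)^\top\phi=4v.
\]
So $G_0$ is monotone and $G_0(\phi)=0$. Let $\mathcal E_j$ be the span of the first $j$ coordinate vectors. If $\ell\le j\le\ell+N$ and $z\in\mathcal E_j$, then $\langle v,z\rangle=0$. For such $z$,
\begin{equation}\label{chain}
G_0(z)\in\mathcal E_{j+1},\qquad\langle G_0(z),\phi\rangle=-2.
\end{equation}

Let $U$ have $n_0$ orthonormal columns, with the odd ones in $\mathbb R^n\times\{0\}$ and the even ones in $\{0\}\times\mathbb R^m$. With $c=D/\|\phi\|$, define
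\[
G(z)=\frac{Rc}{1+8/\ell}\,UG_0(U^\top z/c).
\]
This operator is monotone and $R$-Lipschitz, and it vanishes at $z^*=cU\phi$. Since $JU=UJ_0$, it is $(8/\ell,r)$-flat with the skew matrix $A=\frac R{1+8/\ell}UBU^\top$.

We choose $U$ while the method runs. Fix the first $\ell$ columns arbitrarily. When query $t\le N$ arrives, choose column $\ell+t$ orthogonal to all earlier columns and to queries $1,\dots,t$. After the output is announced, choose the remaining columns one at a time, orthogonal to all earlier columns, all queries and the output. The assumption on $n,m$ leaves room for these choices.

Then $U^\top$ maps query $t$ into $\mathcal E_{\ell+t-1}$. By \eqref{chain}, the answer to that query involves only columns already chosen, so the construction is consistent. Finally $U^\top\zout\in\mathcal E_{\ell+N}$, and \eqref{chain} gives
\[
\|G(\zout)\|\ge\frac{Rc}{1+8/\ell}\cdot\frac2{\|\phi\|}=\frac{2RD}{(1+8/\ell)\|\phi\|^2}.
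\]
Since $\|\phi\|^2\le n_0$, the proof is complete.
\end{proof}

Fix $R,D,r>0$ and $\rho\le0$. Consider all admissible $(\eta,r)$-flat operators, in any dimension, that have a zero within distance $D$ of $z^0=0$. Let $\mathcal C_N(\eta)$ be the infimum, over deterministic methods making $N$ evaluations, of the worst value of $N^2\|G(\zout)\|^2/(R^2D^2)$ on this class.

\begin{corollary}\label{cor:exact}
For every $\rho\le0$,
\[
\lim_{\eta\downarrow0}\,\liminf_{N\to\infty}\mathcal C_N(\eta)=\lim_{\eta\downarrow0}\,\limsup_{N\to\infty}\mathcal C_N(\eta)=4.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} with $\ell=\lceil\sqrt N\rceil$ gives $\liminf_N\mathcal C_N(\eta)\ge4$ for every $\eta>0$. If $p\ge\max\{p_0,|\rho|R\}$ and $\eta\le p^{-90}$, Theorem~\ref{thm:count} gives $\limsup_N\mathcal C_N(\eta)\le4(1+6p^{-1/3})^2$. Let $p\to\infty$.
\end{proof}

\section{Conclusion}

On minimax problems with a uniformly continuous Hessian, a moving anchor combined with asymmetric proximal sweeps lowers the leading constant from $16/(1+2\rho R)^2$ to $4$ and removes the restriction on $\rho$. No deterministic method that tolerates small monotone perturbations can do better. We leave three questions open. The first is the optimal constant for exact saddle operators, which lies between $1$ and $4$ in this class. The second is whether $4$ is attainable by an anytime method. The third is whether a short recurrence with different coefficients for the two players can deliver part of the gain at practical values of $N$.

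\end{document}
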